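# Dimension-dependent Minimax Rates for the Link of a Single-index Varying Coefficient Model with Unrestricted Coefficients

Claude

*Autonomous unpublished manuscript*

## Summary

In the single-index varying coefficient model, all grid points of a functional response share one unknown link. We ask how much pooling the grid points can improve pointwise estimation of this link when no smoothness is imposed on the coefficient function. There are $n$ subjects, $p\ge2$ continuous covariates with a regular density, and Gaussian errors whose correlation leaves $N$ effectively independent grid points. The link has Hölder smoothness $\alpha\ge1$ and an average slope bounded away from zero.

For $N\le n^{\alpha-1/2}$, the minimax mean squared error has the one-dimensional order $(nN)^{-2\alpha/(2\alpha+1)}$. For $n^{\alpha-1/2}\le N\le n^{\alpha(p+1)/p}$, it has order $(n^{(p+1)/2}N)^{-2\alpha/(2\alpha+p)}$, so the curse of dimensionality returns. Over a further polynomial range of $N$, it stays at $n^{-\alpha(p+1)/p+o(1)}$, although it would keep falling if the coefficients were known. For still larger $N$ we give bounds that do not match.

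**Keywords:** Functional response; Incidental parameters; Minimax lower bound; Single index; Varying coefficient

## 1. Introduction

The appeal of the single-index model

$$Y=g(X^T\beta)+\varepsilon \tag{1}$$

is that the link $g$ can be estimated at a one-dimensional rate, whatever the dimension $p$ of $X$. An unknown direction does not change the integrated rate (Gaïffas and Lecué, 2007). Its price for pointwise estimation is logarithmic (Lepski and Serdyukova, 2014); see Serdyukova (2026) for multi-index lower bounds.

For imaging data, Luo, Zhu and Zhu (2016) proposed the single-index varying coefficient (SIVC) model

$$Y(s)=g(X^T\beta(s))+\eta(s)+\varepsilon(s), \tag{2}$$

in which the unit vector $\beta(s)$ changes with location and the link does not. They estimate $g$ by smoothing all responses against the fitted indices, and they state a root-$n$ limit theorem for this estimator. An image can have far more grid points than there are subjects, so one may hope for a much faster rate. However, when $\beta(\cdot)$ is unrestricted, each new grid point also brings a new direction, which can be learned only to accuracy $n^{-1/2}$.

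This is an incidental parameter problem (Neyman and Scott, 1948). For a finite-dimensional common parameter, bias corrections are available (Hahn and Newey, 2004; Bonhomme et al., 2024). A common function observed under unknown shifts is the subject of curve registration and multi-reference alignment (Bigot and Gadat, 2010; Bandeira et al., 2020; Dou et al., 2024; Al-Ghattas et al., 2025). Cai et al. (2026) obtain sharp rates for many single-index tasks, with a shared subspace as the target.

Model (2) differs from a shift model in two ways. An error in the direction moves the indices of different subjects by different amounts, and the same $n$ covariate vectors are reused at every grid point. To our knowledge, the resulting rates for $g$ have not been described.

We make three contributions. **(i)** We construct an estimator of $g$ that needs no smoothness of $\beta(\cdot)$ and no knowledge of the covariate density. **(ii)** We prove that it is minimax up to constants in two regimes, the second of which has a $p$-dimensional exponent. **(iii)** We prove that the minimax exponent is constant in a third regime, and we give further lower bounds when $p$ is large.

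Section 2 describes the model and the estimator. Section 3 states the results, Section 4 illustrates them, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. Methods

### 2.1 Model and Assumptions

We observe $X_i\in\mathbb R^p$ and

$$Y_i(s_m)=g(X_i^T\beta(s_m))+\eta_i(s_m)+\varepsilon_i(s_m),\qquad i\le n,\quad m\le M. \tag{3}$$

Fix $p\ge2$, $\alpha\ge1$ and $L\ge4$, and put $\ell=\lceil\alpha\rceil-1$. Let $|\cdot|$ be the Euclidean norm, and let $U$ be uniform on the unit ball of $\mathbb R^p$.

- **(C1)** The $X_i$ are independent with density $f$, where $f(x)\ge1/L$ for $|x|\le2$ and $f(x)\le Le^{-|x|/L}$ for all $x$.
- **(C2)** On $[-2,2]$, the functions $g,\dots,g^{(\ell)}$ are bounded by $L$, and $|g^{(\ell)}(t)-g^{(\ell)}(t')|\le L|t-t'|^{\alpha-\ell}$. The average slope $c_g=(p+2)E\{U_1g(U_1)\}$ is at least $1/L$.
- **(C3)** The $\beta(s_m)$ are arbitrary nonrandom unit vectors with positive first entries.
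- **(C4)** The vectors $(\eta_i(s_m)+\varepsilon_i(s_m))_{m\le M}$ are independent copies of a centered Gaussian vector and are independent of the covariates. The variances lie in $(0,L]$. The correlation matrix $\Gamma$ has largest eigenvalue at most $M/N$, where $1\le N\le M$.

Condition (C1) covers any nondegenerate normal design, for suitable $L$. Condition (C2) allows nonmonotone links.

We call $N$ the effective number of grid points. One can take $N$ of order $M$ under short-range correlation. For a fixed continuous nonzero covariance function of $\eta$, it stays bounded as an equispaced grid is refined.

For a given $f$ and $u\in[-1,1]$, define

$$\mathcal R=\inf_{\hat g}\ \sup\ E\{\hat g(u)-g(u)\}^2,$$

where the supremum is over the links, coefficients and covariances allowed by (C2)–(C4). Let $\mathcal R^{\rm or}$ be the same quantity when the estimator is told $\beta(\cdot)$.

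### 2.2 Estimation Procedure

At one grid point, write $\beta=\beta(s_m)$ and $Y_i=Y_i(s_m)$. Rotational symmetry gives

$$a:=(p+2)E\{Ug(U^T\beta)\}=c_g\beta .$$

Since $g$ is $L$-Lipschitz on $[-2,2]$, the vector $a$ lies in the shell $\mathcal A=\{y:1/L\le|y|\le L\}$. The target $g(u)$ is the value of the regression surface at the unknown point $u\beta=ua/|a|$. We estimate this value with small bias at each grid point and then average.

Put $J=\lceil6\alpha\rceil$ and form $p+J+1$ disjoint groups of $n'=\lfloor n/(p+J+1)\rfloor$ subjects. Each group is used once per grid point, through the following local fit.

**The local fit.** Let $\mathcal P$ be the space of polynomials on $\mathbb R^p$ of degree at most $\ell$ in each variable, with a fixed norm. Choose a tensor grid of $D=(\ell+1)^p$ points in the open unit ball. Around these points take disjoint balls $Q_1,\dots,Q_D$ of equal radius, inside the unit ball. Interpolation on the grid is unique, so for a small enough radius,

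$$\|P\|\le C\max_{j\le D}\Big|\int P\,d\pi_j\Big| \tag{4}$$

for all $P\in\mathcal P$ and all probability measures $\pi_j$ on $Q_j$.

The inputs are a unit vector $b$ and widths $h,\rho\in(0,1]$ with $nh\rho^{p-1}\ge1$. For integers $k\ge0$ with $2^kh\le1$, let

$$B_k=2^kh\,bb^T+\rho(I-bb^T).$$

For $|x|\le1$, call level $k$ *full* if the number of the group's covariates in each cell $x+B_kQ_j$ is at least $n'/(4L)$ times the volume of that cell.

At the first full level, set $\tilde h(x)=2^kh$ and $B=B_k$. Let $\hat P_x\in\mathcal P$ be the polynomial for which the residuals $Y_i-\hat P_x(B^{-1}(X_i-x))$ sum to zero in every cell. It exists and is unique by (4). If no level is full, set $\tilde h(x)=1$, $B=bb^T+\rho(I-bb^T)$ and $\hat P_x=0$. Finally, put

$$\hat a=(p+2)E_U\{U\hat P_U(0)\},$$

where only $U$ is integrated out.

**Step I. Estimating a pilot direction.** Start with $b_0=e_1$. For $t=0,\dots,p-1$, put $\delta_t=n^{-t/(2p)}$ and $\rho_t=(n\delta_t)^{-1/p}$. Compute $\hat a$ from a new group with inputs $(b_t,\rho_t\delta_t,\rho_t)$. Let $a_{t+1}$ be a nearest point to $\hat a$ in $\mathcal A$, and let $b_{t+1}=a_{t+1}/|a_{t+1}|$. Write $\tilde a=a_p$ and $b=b_p$. This is a version of the structure-adaptive iteration of Hristache et al. (2001).

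**Step II. Removing the bias due to the direction.** Set

$$h=\max\Big\{(nN)^{-\frac1{2\alpha+1}},\ \big(n^{\frac{p+1}2}N\big)^{-\frac1{2\alpha+p}},\ n^{-\frac{p+1}{2p}}\Big\},\qquad \rho=\min(1,\sqrt n\,h). \tag{5}$$

With inputs $(b,h,\rho)$, compute $\hat a_1,\dots,\hat a_J$ from $J$ new groups. From the last group, compute $\hat P=\hat P_{ub}$ and its matrix $B$.

Fix a smooth, compactly supported map $\Phi$ that equals $y/|y|$ on a neighborhood of $\mathcal A$. Put $z(y)=uB^{-1}\{\Phi(y)-b\}$ and

$$T_m=\sum_{j=0}^J\frac1{j!}\nabla^j(\hat P\circ z)(\tilde a)\,[\hat a_1-\tilde a,\dots,\hat a_j-\tilde a]. \tag{6}$$

Placing independent estimates in the arguments of a Taylor expansion is a known way to reduce bias; see Koltchinskii and Li (2023).

**Step III. Pooling the grid points.** The estimator is $\hat g(u)=M^{-1}\sum_{m=1}^MT_m$. It uses $\alpha$, $L$ and $N$, but neither $f$ nor the covariance matrix.

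## 3. Theoretical Results

Conditions (C1)–(C4) hold throughout, and $n\ge n_0$. Unless stated otherwise, $n_0$ and all constants depend only on $(p,\alpha,L)$.

### 3.1 Minimax Rates

We first record the benchmark with known directions.

**Proposition 1.** $\mathcal R^{\rm or}\asymp(nN)^{-2\alpha/(2\alpha+1)}+n^{-2\alpha}$.

**Theorem 1.** *For every $N\in[1,M]$, the estimator of Section 2.2 satisfies*

$$E\{\hat g(u)-g(u)\}^2\le C\Big\{(nN)^{-\frac{2\alpha}{2\alpha+1}}+\big(n^{\frac{p+1}2}N\big)^{-\frac{2\alpha}{2\alpha+p}}+n^{-\frac{\alpha(p+1)}p}\Big\}.$$

**Theorem 2.** *The minimax risk has the following orders.*

*(i) If $1\le N\le n^{\alpha-1/2}$, then $\mathcal R\asymp(nN)^{-2\alpha/(2\alpha+1)}$.*

*(ii) If $n^{\alpha-1/2}\le N\le n^{\alpha(p+1)/p}$, then $\mathcal R\asymp(n^{(p+1)/2}N)^{-2\alpha/(2\alpha+p)}$.*

Over this class, root-$n$ estimation of $g(u)$ is therefore possible exactly when $N\gtrsim n^{1/(2\alpha)}$, and larger orders of $N$ give faster rates. The unknown directions do not affect the rate until $N$ reaches $n^{\alpha-1/2}$. After that, additional grid points help only at the rate of a fully nonparametric regression in $p$ variables.

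The reason is geometric. A direction error of size $n^{-1/2}$ blurs the index of a subject by about $|X_\perp|/\sqrt n$, where $X_\perp$ is the part of $X$ orthogonal to $\beta$. A feature of $g$ of width $h<n^{-1/2}$ survives the blur only if $|X_\perp|\lesssim\sqrt n\,h$. The number of useful subjects thus falls from $nh$ to $nh(\sqrt n\,h)^{p-1}$.

### 3.2 Limits of Pooling

At the end of regime (ii), the number of useful subjects is of order one. The next result shows that the other subjects cannot make up for this over a long range of $N$. For an odd integer $d$ with $1\le d<(p+1)/2$, put

$$\kappa_d=\frac{p+1}{p+1-d},\qquad \nu_d=(d+2)\{(\alpha+\tfrac12)\kappa_d-1\}.$$

**Theorem 3.** *Let $\epsilon>0$. If $N\le n^{\nu_d}$ and $n\ge n_0(p,\alpha,L,\epsilon)$, then*

$$\mathcal R\ge n^{-\alpha\kappa_d-\epsilon}.$$

The choice $d=1$ is always allowed, and $\nu_1>\alpha\kappa_1$. Theorems 1 and 3 therefore give

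$$\mathcal R=n^{-\alpha(p+1)/p+o(1)}\qquad\text{for}\qquad n^{\alpha(p+1)/p}\le N\le n^{\nu_1}. \tag{7}$$

Larger values of $d$ cover any polynomial growth of $N$ when $p$ is large. Let $N=n^\nu$ with $\nu\ge\alpha-\frac12$, and choose an odd $d\ge1$ with $(d+2)(\alpha-\frac12)\ge\nu$. For every fixed $p\ge2d$,

$$n^{-\alpha-\alpha d/(p+1-d)-o(1)}\le\mathcal R\le Cn^{-\alpha}.$$

For $\nu\ge2\alpha$, in contrast, $\mathcal R^{\rm or}\asymp n^{-2\alpha}$. When $p$ is large, the unknown directions thus nearly halve the exponent.

The coefficients used in the lower bounds are piecewise constant and lie within $2n^{-1/2}$ of one known vector. The lower bounds also hold for each single known covariance whose independent measurement errors have variance at least one, with $M$ in place of $N$ throughout.

## 4. Numerical Illustration

Take a twice differentiable link and four normal covariates, as in the simulation design of Luo et al. (2016). The table gives the exponent $e$ for which the minimax risk is $n^{-e+o(1)}$ when $N=n^\nu$. The entries are computed from Section 3 and are not simulated.

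| $\nu$ | 0 | 1 | 1.5 | 2 | 2.5 | 4 | 6 |
|---|---|---|---|---|---|---|---|
| Known directions | 0.8 | 1.6 | 2 | 2.4 | 2.8 | 4 | 4 |
| Unknown directions | 0.8 | 1.6 | 2 | 2.25 | 2.5 | 2.5 | 2.5 |

Here the plateau (7) runs from $\nu=5/2$ to at least $\nu=51/8$.

## 5. Conclusion

Under (C1)–(C4), we have determined the pointwise minimax risk for the shared link up to constants for $N\le n^{\alpha(p+1)/p}$, and its exponent for $N\le n^{\nu_1}$.

Three questions remain. First, (7) leaves a subpolynomial factor undetermined. Second, our bounds do not match beyond $n^{\nu_1}$, where third and higher joint moments of the subjects may become informative. Third, we have not treated coefficients in a fixed smoothness class, for which neighboring grid points would improve the pilot direction. In particular, our assumptions differ from those behind the limit theorem of Luo et al. (2016).

## Appendix

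For a random vector or polynomial, $\|\cdot\|_r$ is the $L^r$ norm of its length. Bounds stated with $r$ hold for every $2\le r<\infty$, with constants that may depend on $r$. Products are bounded by Hölder's inequality. Tensors carry the Euclidean norm, and $\mathbf X$ is the $n\times p$ design matrix.

### A.1 The Local Fit

**Lemma 1.** *Fix inputs $(b,h,\rho)$. Put $V=(nh\rho^{p-1})^{-1}\le1$ and $\omega_x=\tilde h(x)+\rho|b-\beta|$. Let $\bar P_x$ and $\bar a$ be the means of $\hat P_x$ and $\hat a$ given the covariates. For $|x|\le1$:*

*(a) $\|\tilde h(x)\|_r\le Ch$ and $\|\hat P_x-\bar P_x\|_r\le CV^{1/2}$.*

*(b) $\|\bar P_x-g(x^T\beta)\|\le C\omega_x$, and whenever $|x+Bz|\le2$,*

$$|\bar P_x(z)-g((x+Bz)^T\beta)|\le C\omega_x^\alpha(1+|z|)^C.$$

*(c) $\|\bar a-a\|_r\le C(h+\rho|b-\beta|)^\alpha$ and $\|\hat a-\bar a\|_r\le Cn^{-1/2}$.*

*Proof.* (a) All cells lie in the ball of radius 2. If any one subject $i$ is omitted, the count in a cell at level $k$ is binomial. Its mean is at least twice the threshold and at least $c2^k$. Chernoff's bound gives

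$$\Pr(\text{level }k\text{ is not full at }x\mid X_i)\le D\exp(-c2^k). \tag{8}$$

The last level has $2^kh>1/2$. Summing over levels therefore proves the first claim, including the case in which no level is full.

At a full level, the average of the errors in each cell is conditionally Gaussian with variance at most $CV$. The second claim follows from (4).

(b) If no level is full, then $\omega_x\ge1$ and $\bar P_x=0$, so both claims are immediate. Otherwise, note that $|B\beta|\le\omega_x\le3$. The polynomial

$$P^*(z)=\sum_{j\le\ell}g^{(j)}(x^T\beta)(\beta^TBz)^j/j!$$

belongs to $\mathcal P$ and differs from $g((x+Bz)^T\beta)$ by at most $C(\omega_x|z|)^\alpha$. By (4), $\|\bar P_x-P^*\|\le C\omega_x^\alpha$. Both claims follow, since $\alpha\ge1$.

(c) The bias bound follows from (a), from (b) at $z=0$, and from Minkowski's inequality.

For the stochastic part, write $\hat P_x(0)=\sum_i\lambda_i(x)Y_i$. By (4),

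$$|\lambda_i(x)|\le C\sum_k\frac{\mathbf 1\{|B_k^{-1}(X_i-x)|\le1\}}{n\det B_k}\,\mathbf 1\{\text{level }k\text{ is used at }x\}.$$

Let $W_i=\int_{|x|\le1}|\lambda_i(x)|\,dx$. A level $k\ge1$ is used only if level $k-1$ is not full. Conditioning on $X_i$ and applying Minkowski's inequality and (8), we get

$$\|W_i\|_r\le Cn^{-1}\sum_k\exp(-c2^k/r)\le C/n.$$

Given the covariates, $\hat a-\bar a$ is centered Gaussian with second moment at most $C\sum_iW_i^2$. Hence $\|\hat a-\bar a\|_r\le Cn^{-1/2}$. ∎

The next inequality is known; see Guo and Zhang (2022). We include the short proof.

**Lemma 2.** *Suppose that $T_m$ is square integrable and depends only on $\mathbf X$ and the responses at $s_m$. Then*

$$\operatorname{Var}\Big(M^{-1}\sum_mT_m\,\Big|\,\mathbf X\Big)\le\frac1{NM}\sum_m\operatorname{Var}(T_m\mid\mathbf X).$$

*Proof.* Expand $T_m$ in the orthonormal Hermite polynomials of the $n$ standardized errors at $s_m$. Terms with different multi-indices are uncorrelated. Across grid points, the polynomials with a given multi-index of degree $k\ge1$ have covariance matrix $\Gamma^{\circ k}$, the entrywise power. By the Schur product theorem,

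$$(M/N)I-\Gamma^{\circ k}=\{(M/N)I-\Gamma\}\circ\Gamma^{\circ(k-1)}$$

is positive semidefinite. Summing over multi-indices proves the claim. ∎

### A.2 Proof of Theorem 1

*The pilot.* Suppose that $\|b_t-\beta\|_r\le C\delta_t$, which is true for $t=0$. The group used at step $t$ is independent of $b_t$, and $\rho_t\le n^{-1/(2p)}$. Lemma 1(c) gives

$$\|\hat a-a\|_r\le C(\rho_t\delta_t+n^{-1/2})\le C\delta_{t+1}.$$

Also $|a_{t+1}-a|\le2|\hat a-a|$ and $|b_{t+1}-\beta|\le2L|a_{t+1}-a|$. By induction,

$$\|\tilde a-a\|_r+\|b-\beta\|_r\le Cn^{-1/2}. \tag{9}$$

*The inputs to Step II.* The choice (5) ensures that

$$h\ge n^{-3/4},\qquad \sqrt h\le\rho\le\sqrt n\,h,\qquad n^{-1}\le V\le\min(1,Nh^{2\alpha}).$$

Let $\mathcal F$ be generated by $\mathbf X$ and the Step I responses at this grid point. From now on, bars denote means given $\mathcal F$. Put $\omega=\omega_{ub}$ and $P_0=\bar P-g(ub^T\beta)$. Lemma 1, applied conditionally on $b$, and (9) give

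$$\|\omega\|_r+\|P_0\|_r\le Ch,\qquad \|\bar a_j-a\|_r\le Ch^\alpha,\qquad \|\hat a_j-\tilde a\|_r\le C(n^{-1/2}+h^\alpha)\le C\sqrt h. \tag{10}$$

*The derivatives in (6).* Consider the map $y\mapsto z(\tilde a+\sqrt h\,y)$. Its component orthogonal to $b$ vanishes at $0$ and has bounded derivatives of each positive order, because $\sqrt h\le\rho$.

Its component along $b$ is $u\{b^T\Phi(\tilde a+\sqrt h\,y)-1\}/\tilde h(ub)$. The function $b^T\Phi$ has a local maximum equal to one at $\tilde a$, so this component and its gradient vanish at $0$. Its derivatives of each order at least two are bounded, because $\tilde h\ge h$.

Consequently $|z(y)|\le C(1+|y-\tilde a|/\sqrt h)^2$. Moreover, for $P\in\mathcal P$ and $j\le J+1$,

$$\|\nabla^j(P\circ z)(y)\|\le C\|P\|\,h^{-j/2}\big(1+|y-\tilde a|/\sqrt h\big)^C. \tag{11}$$

*The bias.* Given $\mathcal F$, the quantities $\hat P,\hat a_1,\dots,\hat a_J$ are independent, and (6) is affine in each of them. So $E(T_m\mid\mathcal F)$ is (6) with hats replaced by bars. In derivatives of positive order, $\bar P$ may be replaced by $P_0$. We pass from this expression to $g(u)$ in three steps.

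1. Replace each $\bar a_j$ by $a$. By (9)–(11), the change has $L^2$ norm at most $Ch\cdot h^{-1/2}h^\alpha\le Ch^\alpha$.
2. The result is the Taylor polynomial of $\bar P\circ z$ about $\tilde a$, evaluated at $a$. By (9)–(11), its $L^2$ distance from $\bar P(z(a))$ is at most $C(nh)^{-(J+1)/2}\le Cn^{-3\alpha/4}\le Ch^\alpha$.
3. Since $ub+Bz(a)=u\beta$, Lemma 1(b) gives $\|\bar P(z(a))-g(u)\|_2\le Ch^\alpha$.

Jensen's inequality now yields

$$\|E(T_m\mid\mathbf X)-g(u)\|_2\le Ch^\alpha. \tag{12}$$

*The variance.* The term $j=0$ of (6) is $\hat P(0)$. By Lemma 1, it is within $C(h^\alpha+V^{1/2})$ of $g(ub^T\beta)$ in $L^2$. Since $1-b^T\beta=|b-\beta|^2/2$, we also have $\|g(ub^T\beta)-g(u)\|_2\le C/n$.

By (10), (11) and Lemma 1(a), the terms with $j\ge1$ have $L^2$ norm at most

$$C(h+V^{1/2})\,\frac{n^{-1/2}+h^\alpha}{\sqrt h}\le C(h^\alpha+V^{1/2}).$$

Thus $E\{T_m-g(u)\}^2\le C(h^{2\alpha}+V)$. Combining this with (12) and Lemma 2,

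$$E\{\hat g(u)-g(u)\}^2\le C(h^{2\alpha}+V/N)\le Ch^{2\alpha}.\qquad∎$$

### A.3 A Testing Reduction and the Proof of Proposition 1

Fix an integer $R\ge p$. We take $R=p$ except in Section A.6, where constants may also depend on $R$. Define the Prouhet–Thue–Morse signs $\sigma_j\in\{-1,1\}$ by

$$\sum_{j=0}^{2^R-1}\sigma_jx^j=\prod_{k=0}^{R-1}(1-x^{2^k}).$$

Let $\phi$ be smooth and supported in $(-\frac12,\frac12)$, with $0\le\phi\le\phi(0)=1$. Put

$$\psi(t)=\sum_j\sigma_j\phi(2^Rt-j).$$

Then $\psi(0)=1$ and $\psi$ is supported in $[-1,1]$. The summands have disjoint supports, so for odd $k$ the power $\psi^k$ has the same form, with $\phi^k$ in place of $\phi$. Its Fourier transform therefore vanishes to order $R$ at zero. Hence **every odd power of $\psi$ is the $R$th derivative of a smooth, compactly supported function.**

For $h\le1$, put $A=c_0h^\alpha$ and

$$g_\pm(t)=t\pm A\psi((t-u)/h).$$

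Both links satisfy (C2) if the constant $c_0\le1$ is small enough.

Split the grid into consecutive blocks of $\lfloor M/N\rfloor$ points, the last possibly shorter. There are at most $3N$ blocks. Let $\eta_i$ be constant on each block, with independent standard normal values, and let the measurement errors be independent standard normal. Then (C4) holds.

Let $\beta(\cdot)$ also be constant on each block. Draw its values from a prior $\Pi$, independently of each other and of $\mathbf X$. Given $\mathbf X$, the data are obtained by copying, and adding independent noise to, at most $3N$ independent draws from

$$F_\pm=\int\mathcal N(\mathbf X\beta\pm v,\,I_n)\,d\Pi(\beta),\qquad v_i=A\psi((X_i^T\beta-u)/h).$$

For a fixed covariance with measurement error variances at least one, the same is true with blocks of one point and $M$ draws. This justifies the last remark of Section 3.2.

Let $H^2=\int(\sqrt{dF_+}-\sqrt{dF_-})^2$. Squared Hellinger distance is subadditive over products, and total variation is at most Hellinger distance. If $3NH^2\le1/4$ with probability at least $1/2$, the two joint laws of the data are therefore within $3/4$ in total variation. Since $g_+(u)-g_-(u)=2A$, Le Cam's two-hypothesis argument (Tsybakov, 2009, Chapter 2) gives

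$$\Pr(3NH^2\le\tfrac14)\ge\tfrac12\quad\Longrightarrow\quad\mathcal R\ge A^2/8. \tag{13}$$

If $\Pi$ is a point mass, the conclusion also holds for $\mathcal R^{\rm or}$.

*Proof of Proposition 1.* Let $\Pi$ be the point mass at $e_1$. Then $H^2\le|v|^2$ and $E|v|^2\le CA^2nh$. For $h=(nN)^{-1/(2\alpha+1)}$ and small $c_0$, Markov's inequality verifies the hypothesis of (13). For $h=c/n$ with small $c$, we have $v=0$ with probability at least $1/2$. These two choices give the lower bound.

For the upper bound, take $b=\beta(s_m)$, $\rho=1$ and $h=\max\{(nN)^{-1/(2\alpha+1)},1/n\}$, and average the values $\hat P_{ub}(0)$ over $m$. Lemmas 1 and 2 bound the risk by $C\{h^{2\alpha}+1/(nNh)\}$. ∎

### A.4 Random Directions

The next lemma adapts the moment comparison for Gaussian mixtures used by Cai and Low (2011) and Bandeira et al. (2020).

**Lemma 3.** *Let $\mu$ and $v$ be random vectors in $\mathbb R^n$, possibly dependent, with $|\mu|,|v|\le C_1$ and $E\mu=0$. Suppose that*

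$$\|E(v^{\otimes j}\otimes\mu^{\otimes l})\|\le C_1^{j+l}\Delta\qquad\text{for all odd }j\ge1\text{ and all }l\ge0. \tag{14}$$

*Then the two mixtures $E\,\mathcal N(\mu\pm v,I_n)$ have squared Hellinger distance at most $C\Delta^2$, where $C$ depends only on $C_1$.*

*Proof.* Their densities with respect to $G=\mathcal N(0,I_n)$ are

$$q_\pm(y)=E\exp\{y^T(\mu\pm v)-|\mu\pm v|^2/2\}.$$

Jensen's inequality, applied also to the choice of sign, gives $(q_++q_-)/2\ge e^{-C_1^2}$. The squared Hellinger distance is therefore at most $C\int(q_+-q_-)^2dG$.

The identity $\int e^{y^Tx-|x|^2/2}e^{y^Tx'-|x'|^2/2}dG(y)=e^{x^Tx'}$ shows that

$$\int(q_+-q_-)^2dG=\sum_{k\ge0}\frac{\|E(\mu+v)^{\otimes k}-E(\mu-v)^{\otimes k}\|^2}{k!}.$$

Terms with an even number of factors $v$ cancel. By (14), the $k$th norm is at most $2(2C_1)^k\Delta$, and the resulting series converges. ∎

In the rest of the Appendix, $n^{-1+c}\le h\le n^{-1/2}$ for some fixed $c>0$, and $\rho=\sqrt n\,h$. Let $\theta$ have a fixed smooth density $\chi$ with compact support in the open unit ball of $\mathbb R^{p-1}$. Take $\Pi$ to be the law of

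$$\beta(\theta)=\big(\sqrt{1-|\theta|^2/n},\ \theta/\sqrt n\big).$$

Put $\mu(\theta)=\mathbf X\{\beta(\theta)-E_\theta\beta(\theta)\}$. After a common translation, $F_\pm$ have the form in Lemma 3.

*A regular design event.* Let $\mathcal E$ be the event that

- $\sum_i|X_i|^2\le Cn$ and $\max_i|X_i|\le n^{1/4}$;
- every slab $\{x:|x^T\beta-u|\le h\}$ with $|\beta|=1$ contains at most $Cnh$ covariates.

For large $C$, $\Pr(\mathcal E)\to1$. The first property follows from the tail bound in (C1). For the second, take a net of the sphere with mesh $hn^{-1/4}$, which has polynomial size. Given the first property, it is enough to control slabs of half-width $2h$ in the directions of the net. Each such slab has probability $O(h)$, and $nh\ge n^c$, so Chernoff's bound and a union bound apply.

On $\mathcal E$, the function $\mu$ and its derivatives up to order $R$ are bounded by a constant, and $|v(\theta)|^2\le CA^2nh\le C$. In particular,

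$$\|E_\theta(v^{\otimes j}\otimes\mu^{\otimes l})\|\le C^{j+l}(A^2nh)^{j/2}. \tag{15}$$

*An oscillatory bound.* Write $X_i=(u+t_i/\sqrt n,\ w_i)$ with $w_i\in\mathbb R^{p-1}$. Then $v_i=A\psi(\varphi_i)$, where

$$\varphi_i(\theta)=\frac{t_i+w_i^T\theta}{\rho}+\frac{X_{i1}\{\sqrt{1-|\theta|^2/n}-1\}}h. \tag{16}$$

Subjects for which $v_i$ vanishes on the whole unit ball can be ignored. On $\mathcal E$, every other subject has $|X_{i1}|\le2$. For such a subject, the second term of (16) and its derivatives up to order $R+1$ are $O(1/(nh))=o(1)$. Thus

$$v_i(\theta)\ne0\quad\Longrightarrow\quad|t_i+w_i^T\theta|\le2\rho. \tag{17}$$

Let $e$ be a unit vector with $|w_i^Te|\ge\rho$, and let $k\le p$ be odd. For any smooth tensor-valued function $\Omega$ with compact support in the unit ball,

$$\Big\|\int\psi^k(\varphi_i)\,\Omega\,d\theta\Big\|\le C\Big(\frac{\rho}{|w_i^Te|}\Big)^R\max_{j\le R}\,\sup_\theta\|\partial_e^j\Omega\|. \tag{18}$$

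To prove (18), write $\psi^k=\Xi^{(R)}$ with $\Xi$ bounded. Integrate by parts $R$ times, using

$$\Xi^{(j+1)}(\varphi_i)=\frac{\partial_e\{\Xi^{(j)}(\varphi_i)\}}{\partial_e\varphi_i}.$$

By (16), $1/\partial_e\varphi_i$ and its derivatives up to order $R$ are $O(\rho/|w_i^Te|)$. Each integration contributes one such factor, which gives (18).

By the product rule, the derivatives of $\chi\mu^{\otimes l}$ up to order $R$ have norm at most $C^{l+1}$.

### A.5 Proof of Theorem 2

The first term in (5) is the largest in case (i), and the second is the largest in case (ii). So Theorem 1 gives both upper bounds. The lower bound in (i) follows from Proposition 1, because $\mathcal R\ge\mathcal R^{\rm or}$.

For (ii), take $h=(n^{(p+1)/2}N)^{-1/(2\alpha+p)}$, so that $n^{-1/(2p)}\le\rho\le1$. Put

$$\Delta^2=A^2nh\rho^{p-1}=c_0^2/N.$$

We verify (14) with a constant that does not depend on $c_0$.

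*Odd $j\ge3$.* We have $(A^2nh)^2\le(nh^3)^2\le n^{-1}\le\rho^{p-1}$. Hence $(A^2nh)^j\le\Delta^2$, and (15) suffices.

*The case $j=1$.* When $|w_i|\ge\rho$, apply (18) with $e=w_i/|w_i|$ and $\Omega=\chi\mu^{\otimes l}$. Otherwise use $|v_i|\le A$. Together with (17), this gives

$$\|E_\theta(v\otimes\mu^{\otimes l})\|^2\le C^{2l+2}A^2S,$$

where

$$S=\sum_i\min\{1,(\rho/|w_i|)^{2R}\}\,\mathbf 1\{|t_i|\le|w_i|+2\rho\}.$$

The density of $(t_i,w_i)$ is at most $L/\sqrt n$. Since $2R>p$,

$$ES\le C\sqrt n\int_{\mathbb R^{p-1}}(|w|+2\rho)\min\{1,(\rho/|w|)^{2R}\}\,dw\le C\sqrt n\,\rho^p=Cnh\rho^{p-1}.$$

By Markov's inequality, for large $n$ there is an event of probability at least $1/2$ on which $\mathcal E$ holds and $S\le4ES$. On this event, Lemma 3 gives $H^2\le Cc_0^2/N$. For small $c_0$, (13) yields $\mathcal R\ge ch^{2\alpha}$. ∎

### A.6 Proof of Theorem 3

Since $1<\kappa_d<2$, we can choose $\tau>0$ with $4\alpha\tau<\epsilon$ and $\kappa_d/2+2\tau<1$. Put

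$$h=n^{-\kappa_d/2-2\tau},\qquad \gamma=\rho n^\tau=n^{-\frac d{2(p+1-d)}-\tau},\qquad \Delta^2=(nh^{2\alpha+1})^{d+2}.$$

Then $\Delta^2=o(n^{-\nu_d})$. Choose a fixed $R$ so large that $n^{d-2\tau R}\le\Delta^2$.

*Excluding nearly dependent subjects.* Call a set $I$ of $k$ subjects, $1\le k\le d$, *bad* if both of the following hold:

- some $\theta$ with $|\theta|\le1$ satisfies $|t_i+w_i^T\theta|\le2\rho$ for all $i\in I$;
- some unit vector $(\xi_i)_{i\in I}$ satisfies $|\sum_{i\in I}\xi_iw_i|\le\gamma$.

Write $Z_i=(t_i,w_i)$. For a bad set, the two conditions imply $|\sum_{i\in I}\xi_iZ_i|\le C\gamma$. Taking the largest $|\xi_i|$, we see that one $Z_i$ lies within $C\gamma$ of the linear span of the other $k-1$.

For large $n$, all the $Z_i$ of a bad set also lie in the region $\{|t|\le|w|+1\}$. By (C1), the density of $Z_i$ on this region is at most $Cn^{-1/2}e^{-|z|/(2L)}$. The integral of $e^{-|z|/(2L)}$ over the $C\gamma$-neighborhood of a subspace of dimension at most $k-1$ is $O(\gamma^{p+1-k})$.

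A given set of size $k$ is therefore bad with probability at most $Cn^{-k/2}\gamma^{p+1-k}$. The probability that some bad set exists is at most

$$C\sum_{k=1}^dn^{k/2}\gamma^{p+1-k}\le Cn^{d/2}\gamma^{p+1-d}=Cn^{-\tau(p+1-d)}\to0.$$

*Bounding the odd moments.* Suppose that $\mathcal E$ holds and that no set is bad. For odd $j\ge d+2$, (14) follows from (15).

For odd $j\le d$, consider $E_\theta(v_{i_1}\cdots v_{i_j}\,\mu^{\otimes l})$, and let $I$ be the set of distinct indices that occur. We may assume that the product is not identically zero. By (17), $I$ then satisfies the first condition for being bad, so it fails the second.

Since $j$ is odd, some $i\in I$ occurs an odd number of times. The distance from $w_i$ to the span of $\{w_{i'}:i'\in I,\ i'\ne i\}$ exceeds $\gamma$. Hence there is a unit vector $e$, orthogonal to that span, with $|w_i^Te|\ge\gamma$.

By (16), the factors $v_{i'}$ with $i'\ne i$ have bounded derivatives up to order $R$ in the direction $e$. Include them in $\Omega$, together with $\chi\mu^{\otimes l}$. Then (18) gives

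$$\|E_\theta(v_{i_1}\cdots v_{i_j}\,\mu^{\otimes l})\|\le C^{l+1}(\rho/\gamma)^R=C^{l+1}n^{-\tau R}.$$

There are at most $n^d$ index tuples. Summing squares over them and using the choice of $R$ proves (14).

Lemma 3 now shows that $NH^2\le Cn^{\nu_d}\Delta^2=o(1)$ on an event whose probability tends to one. By (13), for large $n$,

$$\mathcal R\ge c\,n^{-\alpha\kappa_d-4\alpha\tau}\ge n^{-\alpha\kappa_d-\epsilon}.\qquad∎$$
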